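\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\bh}{\widehat{\beta}}
\newcommand{\bo}{\beta_{OLS}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
{\bf\LARGE The quantum query complexity of\\[3pt] statistically efficient least-squares}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
Raskutti and Mahoney observed that a sketch with $r\ll n$ rows can nearly minimize an $n\times p$ least-squares objective and still inflate the prediction error by a factor $n/r$. When the leverage scores are nearly uniform, no classical algorithm that reads $r$ rows avoids this loss. We determine what happens when rows can be read in superposition. For every design, $\Ot(\sqrt{np/\eta})$ row queries give an estimator whose mean-squared error matrix is at most $1+\eta$ times that of ordinary least-squares. Our main result identifies the cost of every accuracy on every known design $X$. Under Gaussian noise, the number of response queries needed to attain the error matrix $(X^TX)^{-1}+G$ is
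\[
p+\min\Big\{\sum_{i=1}^n\min\big(1,\|G^{-1/2}S_i\|\big)\;:\;SX=I,\ \ SS^T\preceq (X^TX)^{-1}+G\Big\},
\]
up to logarithmic factors and a constant rescaling of $G$. Here $S_i$ is the $i$th column of $S$. Thus every quantum estimator is matched by an approximately evaluated linear sketch. For nearly uniform leverage scores and $p\ll q\ll n$, the optimal prediction efficiency with $q$ queries is $1+\widetilde\Theta(np/q^2)$, in place of the classical $n/q$. No design admits more than a quadratic speedup.
\end{abstract}

\section{Introduction}

A fast regression algorithm can be judged by the objective value it reaches or by how well it estimates the parameter that generated the data. Raskutti and Mahoney~\cite{RM} showed that for randomized sketching the second standard is much harder to meet. Their work leads to a basic question: how much of a data set must an algorithm access in order to extract its statistical information?

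For classical algorithms the answer is typically ``a constant fraction of it.'' Quantum algorithms are known to reach a good objective value with far fewer accesses, but such guarantees are of exactly the kind that~\cite{RM} found to be statistically inadequate. This paper answers the question for quantum algorithms, design by design.

\subsection{Overview of the problem}

Let $X\in\R^{n\times p}$ have rank $p$ and rows $x_i^T$, and let $Y\in\R^n$. Write
\[
\Gamma=(X^TX)^{-1},\qquad X^\dagger=\Gamma X^T,\qquad H=XX^\dagger,\qquad \ell_i=H_{ii},\qquad \bo=X^\dagger Y .
\]
The $\ell_i$ are the leverage scores. In the linear model
\begin{equation}\label{model}
Y=X\beta+\epsilon,\qquad \E\epsilon=0,\qquad \E\epsilon\epsilon^T=I,
\end{equation}
the ordinary least-squares (OLS) estimator $\bo$ has covariance $\Gamma$. The \emph{prediction efficiency} of an estimator $\bh$ is
\[
C_{PE}=\frac{\E\|X(\bh-\beta)\|^2}{\E\|X(\bo-\beta)\|^2}=\frac1p\,\E\|X(\bh-\beta)\|^2 .
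\]
We ask how small $C_{PE}$ can be, uniformly in $\beta$, if $\bh$ is an explicit classical vector computed with $q$ queries to the data. We ask the same about the whole matrix $\E(\bh-\beta)(\bh-\beta)^T$.

\subsection{Prior results}

For the standard sampling and projection sketches with $r$ rows, $C_{PE}$ has order $n/r$. The upper bounds are in~\cite{RM}, the lower bound is due to Pilanci and Wainwright~\cite{PW}, and sharp analyses appear in~\cite{DL,EW}. Iterative sketching~\cite{PW} removes the loss, but it reads all the data.

Some loss is unavoidable for any classical algorithm that reads only $q$ responses, even adaptively. Under a Gaussian prior that tends to a flat one, the posterior precision of $\Gamma^{-1/2}\beta$ has trace at most $q\max_i\ell_i+o(1)$. The arithmetic--harmonic mean inequality then gives
\begin{equation}\label{classical}
\sup_\beta C_{PE}\ \ge\ \frac{p}{q\max_i\ell_i},
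\end{equation}
which has order $n/q$ for nearly uniform leverage scores.

On the quantum side, Apers and Gribling~\cite{AG} compute a spectral approximation of $X^TX$ with $\Ot(\sqrt{np})$ row queries. Building on this, \cite{SYZ,LJ} minimize the least-squares objective within a factor $1+\kappa$ using $\Ot(\sqrt{np}/\kappa)$ row queries. The optimal objective value is about $n-p$, so this guarantee implies bounded $C_{PE}$ only for $\kappa\lesssim p/n$. At that accuracy the query bound exceeds $n$.

\subsection{Our approach and main results}

Section~\ref{sec:frame} sets up the query model and assigns a cost $\K_X(G)$ to each design $X$ and each allowance $G$ for excess error. Section~\ref{sec:main} contains three theorems.
\begin{itemize}
\item Theorem~\ref{thm:unknown} attains $(1+\eta)\Gamma$ with $\Ot(\sqrt{np/\eta})$ row queries and no advance knowledge of $X$. The bound does not depend on the condition number, the size of $\beta$, or the tails of the noise.
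\item Theorem~\ref{thm:known} attains $\Gamma+4G$ with $\Ot(p+\K_X(G))$ response queries when $X$ is known.
\item Theorem~\ref{thm:lower}, our main result, is the matching lower bound for every $X$ and $G$. Its proof starts from an arbitrary quantum estimator and extracts a linear unbiased estimator of comparable accuracy and cost. It can be read as a Gauss--Markov theorem under a query budget.
\end{itemize}
Section~\ref{sec:disc} discusses what remains open. The proofs are in the appendices.

\subsection{Additional related work}

Our algorithms are assembled from existing ideas. They use the multivariate mean estimation method of Cornelissen, Hamoudi and Jerbi~\cite{CHJ}, which builds on~\cite{Jordan,GAW}. Mean estimation with isotropic error appears in~\cite{MOSZ}. The closest precursor of Theorem~\ref{thm:unknown} is \cite[Theorem 5.1]{AG}, which preconditions mean estimation to approximate $X^Tv$ within $\delta$ in the $\Gamma$-norm using $\Ot(\sqrt n\,p\|v\|_\infty/\delta)$ queries.

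The lower bounds for mean estimation in~\cite{NW,CHJ} choose a hard input. In our problem the design is prescribed and the noise is Gaussian, so an average-case argument is needed. An early bound of that type, for majority, is in~\cite{AdW}. We borrow three ideas: rotating each input coordinate from one distribution to another~\cite{Belovs}, the fact that $q$ queries disturb at most $q$ coordinates of a purified input~\cite{Zhandry}, and dimension counting~\cite{FGGS}, which was combined with fractional queries in~\cite{HKOT}. To our knowledge, the use of such a rotation as an approximate translation of a linear statistic is new, as is the duality argument that produces a sketch.

General statistical limits on quantum learning are discussed in~\cite{CRRW}, and norm-constrained regression is treated in~\cite{CdW}. Quantum linear bandits~\cite{LLL} also combine experimental design with mean estimation. There the oracle prepares the reward distribution itself, so there is no finite data set and no full-data estimator to compete with. For the classical connection between sketching and design, see~\cite{DCMW}.

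\section{General framework and structural results}\label{sec:frame}

Throughout, $n\ge3$ and $L=\log n$. The letters $c,C$ denote positive absolute constants, and $\Ot$ and $\widetilde\Theta$ hide powers of $L$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\sigma_k$ for the $k$th largest singular value. If $A$ has $n$ columns, $A_{T^c}$ is $A$ with the columns indexed by $T$ set to zero.

\subsection{A statistical-algorithmic framework}

The data are drawn once and stored. A \emph{row query} adds $(x_i,Y_i)$ to a register, or subtracts it, for a superposition of indices $i$. A \emph{response query} does the same with $Y_i$ alone. When we count response queries, $X$ is known. An algorithm alternates $q$ queries with unitaries that do not depend on the queried data, and then measures. As is customary, the upper bounds treat real arithmetic as exact.

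The lower bounds hold at any precision, and in fact for any queries of the form
\begin{equation}\label{query}
O=|0\rangle\langle0|\otimes I+\sum_{i=1}^n|i\rangle\langle i|\otimes R_i(Y_i).
\end{equation}
Here the $R_i$ are measurable unitary-valued functions on $\R$, which may change from one query to the next. The workspace may be any separable Hilbert space.

\begin{definition}
Let $G\succ0$ be a $p\times p$ matrix. An estimator \emph{attains $G$} if, for $\epsilon\sim N(0,I)$,
\[
\E(\bh-\beta)(\bh-\beta)^T\preceq\Gamma+G\qquad\text{for every }\beta\in\R^p .
\]
The expectation includes the algorithm's randomness. We write $Q_X(G)$ for the least number of response queries with which a quantum algorithm attains $G$.
\end{definition}

A rank-preserving sketching matrix $S_0$ yields the estimator $SY$, where $S=(S_0X)^\dagger S_0$ satisfies $SX=I$. We therefore call any $S\in\R^{p\times n}$ with $SX=I$ a \emph{sketch}. Its covariance is
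\begin{equation}\label{GM}
SS^T=\Gamma+(S-X^\dagger)(S-X^\dagger)^T .
\end{equation}
Evaluating $SY$ classically takes one query for each nonzero column $S_i$. In the quantum counterpart of this count, a column that is short compared with the allowed error costs only its length.

\begin{definition}
The \emph{sketching cost} of $G$ on the design $X$ is
\[
\K_X(G)=\min\Big\{\sum_{i=1}^n\min\big(1,\|G^{-1/2}S_i\|\big)\;:\;SX=I,\ \ SS^T\preceq\Gamma+G\Big\}.
\]
\end{definition}

Both $Q_X$ and $\K_X$ are invariant under linear reparametrization of $\beta$.

\subsection{Structural results on linear statistics}

Two lemmas describe how accurately a linear statistic can be computed. The first is a variant of the estimator of~\cite{CHJ} in which the error is Gaussian.

\begin{lemma}\label{lem:read}
Let $\pi$ be a known distribution on $\{1,\dots,n\}$, let $t\ge2$, and let $0<\delta<1/2$. Let $z_i\in\R^p$ be computable from one query at index $i$, with $z_i=0$ if $\pi_i=0$. There is an algorithm making $t\cdot\mathrm{polylog}(nt/\delta)$ queries whose output always has norm at most $t+\sqrt p+\sqrt{\log(1/\delta)}$. If
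\[
\sum_i\|z_i\|^2/\pi_i\le t^2\qquad\text{and}\qquad\max_i\|z_i\|/\pi_i\le t^2,
\]
then the law of the output is within total variation distance $\delta$ of $N(\sum_iz_i,\,I/4)$.
\end{lemma}

The second says that a statistic computed with few queries cannot be very sensitive, in many directions at once, to perturbations that are small in every coordinate.

\begin{lemma}\label{lem:core}
Let $q\ge1$, $1\le k\le n$, $Z\in\R^{k\times n}$ and $B\in\R^{n\times k}$. Suppose that the rows of $B$ indexed by a set $T$ vanish and that the others have norm at most $b$, where
\[
b\le\frac{k}{720\,qL^{3/2}}\qquad\text{and}\qquad b\sqrt{qL}\,\|Z_{T^c}\|\le\sqrt k .
\]
Let $Y=B\zeta+\epsilon$ for independent standard Gaussian vectors $\zeta$ and $\epsilon$. If an algorithm with $q$ response queries outputs $a\in\R^k$ with $\E\|a-ZY\|^2\le8k$, then $\sigma_k(ZB)\le1000$.
\end{lemma}

Two features of Lemma~\ref{lem:core} matter below.
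\begin{itemize}
\item It concerns the realized statistic $ZY$. It therefore applies even when $B\zeta$ is too small to be estimated from the full data, which is the relevant regime when $C_{PE}$ is close to $1$.
\item It allows coordinate perturbations of order $k/q$, up to logarithms. Comparing two inputs at a time would allow only order $1/q$. The extra factor gives the correct dependence on the dimension.
\end{itemize}

\section{Main theoretical results}\label{sec:main}

\subsection{Unknown designs}

The first theorem begins with a guarantee that assumes no model. Let $e=Y-X\bo$, and let
\[
\bar\sigma^2=\frac1p\sum_i\ell_ie_i^2
\]
be the leverage-weighted mean squared residual.

\begin{theorem}\label{thm:unknown}
For $0<\eta\le1$ there is a quantum algorithm making $\Ot(\sqrt{np/\eta})$ row queries with the following property. Its first stage uses only $X$ and succeeds with high probability. Given any successful outcome of that stage, for every $Y\in\R^n$,
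\begin{equation}\label{alg}
\E(\bh-\bo)(\bh-\bo)^T\preceq\eta\,\bar\sigma^2\,\Gamma ,
\end{equation}
and under the model~\eqref{model},
\[
\E(\bh-\beta)(\bh-\beta)^T\preceq(1+\eta)\Gamma .
\]
In particular, $C_{PE}\le1+\eta$.
\end{theorem}

Raskutti and Mahoney ask whether prediction efficiency has an algorithmic analogue, and they note that the obvious candidate has a zero denominator. Inequality~\eqref{alg} serves as one. It holds for arbitrary data, and under~\eqref{model} its right side has mean at most $\eta\Gamma$.

\subsection{Known designs}

When $X$ is known, the algorithm can choose its sketch in advance.

\begin{theorem}\label{thm:known}
For every $X$ and every $G\succ0$,
\[
Q_X(4G)=\Ot\big(p+\K_X(G)\big).
\]
\end{theorem}

The choice $S=X^\dagger$ attains $\eta\Gamma$ with
\begin{equation}\label{rootlev}
\Ot\Big(p+\sum_i\min\big(1,\sqrt{\ell_i/\eta}\big)\Big)\ \le\ \Ot\big(p+\sqrt{np/\eta}\big)
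\end{equation}
queries, for any $\eta>0$. Square roots of leverage scores also arise in classical importance sampling~\cite{CVSK}. Other sketches can be much cheaper than $X^\dagger$. Suppose, as in the heavy-hitter model of~\cite{RM}, that the leverage scores outside some $k$ rows sum to at most $3/4$. OLS on those rows has covariance at most $4\Gamma$. Applying~\eqref{rootlev} to them gives bounded $C_{PE}$ with $\Ot(\sqrt{kp})$ queries, whatever the value of $n$.

\subsection{Lower bounds}

No quantum algorithm improves substantially on Theorem~\ref{thm:known}, on any design.

\begin{theorem}\label{thm:lower}
For every $X$ and every $G\succ0$,
\begin{equation}\label{lower}
Q_X(G)\ \ge\ \frac{c\,\big(p+\K_X(CG)\big)}{\log^2 n\cdot\log\big(n+\tr(G^{-1}\Gamma)\big)} .
\end{equation}
Moreover, suppose that an algorithm with $q$ response queries has $C_{PE}\le1+\eta$ for every $\beta$ under Gaussian noise, where $\eta>0$. Then $q$ is at least the right side of~\eqref{lower} for some $G$ with $G\succeq\eta\Gamma$ and $\tr(X^TXG)\le2\eta p$.
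\end{theorem}

The first corollary evaluates the bounds on the designs where the $n/r$ law of~\cite{RM} is forced by~\eqref{classical}.

\begin{corollary}\label{cor:unif}
Suppose that $\max_i\ell_i=O(p/n)$ and $\eta\ge p/n$. The least number of response queries that gives $C_{PE}\le1+\eta$ for all $\beta$ under Gaussian noise is $\widetilde\Theta(p+\sqrt{np/\eta})$.
\end{corollary}

So Theorem~\ref{thm:unknown} is optimal on each such design, even against algorithms that are given $X$ for free. In particular, bounded prediction efficiency costs $\widetilde\Theta(\sqrt{np})$ quantum queries and $\Theta(n)$ classical ones.

The second corollary limits the quantum advantage on all designs, including those with Fourier or other algebraic structure.

\begin{corollary}\label{cor:quad}
Let $G\succeq n^{-10}\Gamma$. If a quantum algorithm attains $G$ with $q$ response queries, then a classical algorithm attains $CG$ by reading $\Ot(q^2)$ responses.
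\end{corollary}

\section{Discussion and conclusion}\label{sec:disc}

With quantum access, the $\Ot(\sqrt{np})$ queries that were known to give a constant-factor objective value also give nearly full statistical efficiency. For a known design, the attainable error matrices are described by one optimization problem over linear sketches. Since the description is in the semidefinite order, it covers individual coefficients and contrasts as well as prediction error.

These results count queries, and they presuppose coherent access to the stored data. We have not optimized gate counts, logarithms, or the constant multiplying $G$. Two questions remain open. One is the complexity for a restricted class of unknown designs, where the useful rows must also be found. The other is whether $\K_X$, with rows weighted by Fisher information, governs generalized linear models.

\appendix

\section{Auxiliary results}

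We use four known subroutines.
\begin{enumerate}
\item[(F1)] \cite[Theorem 3.1]{AG}. With $\Ot(\sqrt{np})$ row queries to $X$, one finds with high probability $\Ot(p)$ rows and weights whose weighted Gram matrix $M$ satisfies $0.9M\preceq X^TX\preceq1.1M$.
\item[(F2)] Let $w$ be the sum of $n$ nonnegative numbers. With $O(\sqrt n\log(1/\delta))$ queries one obtains $v$ such that $w\le v\le2w$ with probability at least $1-\delta$, and $0\le v\le2nw$ always. To do so, find the largest term~\cite{DH} and apply amplitude estimation~\cite{BHMT} to the terms divided by it.
\item[(F3)] \cite[Proposition 2.10]{CHJ}. Suppose that a circuit sets a flag with probability $P$, and let $g\ge1$ satisfy $g\sqrt P\le1/2$. Then $O(g\log(1/\delta))$ uses of the circuit and its inverse set a flag with amplitude within $\delta$ of $g\sqrt P$.
\item[(F4)] \cite{GAW}, \cite[Lemma 2.11]{CHJ}. If a circuit sets a flag with probability $P$, then $O(\tau+\log(1/\delta))$ uses of it and its inverse multiply the state by $\exp(\mathrm i\tau P)$, with error at most $\delta$ in norm.
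\end{enumerate}
Subroutines (F3) and (F4) use the circuit as a black box, so the circuit may be controlled by a further register.

\subsection{Proof of Lemma~\ref{lem:read}}

Prepare a register $\xi\in\R^p$ whose wave function is the square root of the $N(0,I)$ density. Let $\mu=\sum_iz_i$. If we multiply by $\exp(\mathrm i\langle\xi,\mu\rangle)$ and measure in the Fourier basis, the outcome has law $N(\mu,I/4)$. It suffices to apply this phase with error $\delta/2$ in norm.

Let $\lambda=C\sqrt{\log(n/\delta)}$. Outside a set of $\xi$ of Gaussian measure $\delta^2/64$, we have $|\langle\xi,z_i\rangle|\le\lambda\|z_i\|$ for all $i$. The exceptional set contributes error at most $\delta/4$. For the other $\xi$, the numbers $f_i=\langle\xi,z_i\rangle/(\lambda\pi_i)$ satisfy
\[
\E_\pi f^2\le t^2,\qquad |f_i|\le t^2,\qquad \lambda\,\E_\pi f=\langle\xi,\mu\rangle .
\]

Divide the positive values of $f$ among the $O(\log t)$ intervals $(0,t],(t,2t],(2t,4t],\dots$. Consider the interval $\mathcal I$ with right endpoint $\alpha\le2t^2$. Two queries set a flag with probability
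\[
P=\E_\pi[f\,\mathbf 1\{f\in\mathcal I\}]/\alpha\ \le\ 4t^2/\alpha^2 .
\]
Let $g=\max(1,\alpha/(4t))\le t$. If $g>1$, amplify the flag by (F3). Then apply (F4) with $\tau=\lambda\alpha/g^2$, which gives the phase $\exp(\mathrm i\lambda\alpha P)$. Since $\tau g\le4\lambda t$, this takes $t\cdot\mathrm{polylog}(nt/\delta)$ queries for any error that is polynomially small in $nt/\delta$. Treat the negative values of $f$ in the same way, using inverse circuits. The product of all the phases is $\exp(\mathrm i\langle\xi,\mu\rangle)$.

Finally, project the outcome onto the ball of the stated radius. Under the hypotheses, $\|\mu\|\le t$ by the Cauchy--Schwarz inequality. By Gaussian concentration, the projection then changes the ideal outcome with probability at most $\delta^2\le\delta/2$. \qed

\subsection{Intermediate result}

Translation by $t$ on $L^2(\R)$ is far from the identity in operator norm, however small $t\ne0$ is. The next lemma gives a substitute that is close to the identity. Let $h_0$ be the square root of the $N(0,1)$ density, and let $y$ also denote multiplication by the variable.

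\begin{lemma}\label{lem:V}
There are unitaries $V(t)$ on $L^2(\R)$, for $t\in\R$, with $V(0)=I$ and the following properties.
\begin{enumerate}
\item[(a)] $V(t)h_0=h_0(\cdot-t)$.
\item[(b)] $\|V(t)-V(t')\|\le|t-t'|$.
\item[(c)] $V(t)^{-1}yV(t)=y+t+D(t)$, where $\|D(t)\|\le7|t|$ and $D(t)h_0=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The functions $h_0$, $h_1=yh_0$ and $h_2=(y^2-1)h_0/\sqrt2$ are orthonormal. Define a skew-adjoint operator $\Lambda$ that vanishes on the complement of their span by
\[
\Lambda h_0=\tfrac12h_1,\qquad \Lambda h_1=-\tfrac12h_0+\tfrac1{\sqrt2}h_2,\qquad\Lambda h_2=-\tfrac1{\sqrt2}h_1 .
\]
Then $\|\Lambda\|=\sqrt3/2$. With $\partial=d/dy$, the skew-adjoint operator $\partial+\Lambda$ annihilates $h_0$ and $h_1$. Let $\tau_t=\exp(-t\partial)$ be translation by $t$, and put
\[
V(t)=\tau_t\exp\big(t(\partial+\Lambda)\big).
\]
Then $V(t)h_j=\tau_th_j$ for $j=0,1$, which gives (a). Also $V'(t)=\Lambda_tV(t)$ in the strong sense, where $\Lambda_t=\tau_t\Lambda\tau_t^{-1}$. This gives (b).

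The operator $\Lambda_t$ maps $L^2(\R)$ boundedly into the domain of $y$, so the evolution and its inverse preserve that domain. Multiplication by $y$ has norm at most $\sqrt2+\sqrt3$ on the span of $h_0,h_1,h_2$. Hence $\|[y,\Lambda_t]\|=\|[y,\Lambda]\|\le6$. The derivative of $V^{-1}yV$ is $V^{-1}[y,\Lambda_t]V$, so $\|D(t)\|\le7|t|$. Lastly,
\[
V(t)^{-1}yV(t)h_0=V(t)^{-1}\tau_t(h_1+th_0)=h_1+th_0=(y+t)h_0,
\]
so $D(t)h_0=0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:core}}

We construct states $\Phi_\theta$ that all lie near one subspace of small dimension. We then show that if $\sigma_k(ZB)$ were large, a measurement of $\Phi_{B\zeta}$ would locate $\zeta$ more accurately than that dimension permits. Put $\delta=4b\sqrt L$, and call $\zeta$ \emph{good} if $\|B\zeta\|_\infty\le\delta$. The probability that $\zeta$ is not good is at most $2n^{-7}<0.01$.

\paragraph{The states.}
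Represent the algorithm's space as $L^2(\Omega)$, so that the final measurement returns $\omega\in\Omega$ and the output is $a(\omega)$. Let $\psi(y)$ be the final state on input $y$. For $\theta\in\R^n$ define, in $L^2(\R^n\times\Omega)$,
\[
\Psi_\theta(y)=\Big(\prod_ih_0(y_i-\theta_i)\Big)\psi(y),\qquad V_\theta=\bigotimes_iV(\theta_i),\qquad\Phi_\theta=V_\theta^{-1}\Psi_\theta .
\]
The density $|\Psi_\theta|^2$ is the joint law of an input $Y\sim N(\theta,I)$ and the outcome on that input.

The operator $V_\theta$ commutes with the algorithm's own unitaries. By Lemma~\ref{lem:V}(a), $\Phi_\theta$ is therefore obtained from the fixed state $h_0^{\otimes n}\otimes\psi_{\rm initial}$ by running the algorithm with each query $O$ replaced by $O_\theta=V_\theta^{-1}OV_\theta$. In the block form~\eqref{query}, the $i$th block of $O_\theta$ is
\[
V(\theta_i)^{-1}R_i(y_i)V(\theta_i).
\]
It depends only on $\theta_i$, and it acts on no input coordinate other than the $i$th. Lemma~\ref{lem:V}(b) gives
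\begin{equation}\label{lip}
\|O_\theta-O_{\theta'}\|\le2\|\theta-\theta'\|_\infty .
\end{equation}
Let $E_i=I-|h_0\rangle\langle h_0|$ act on coordinate $i$. Each query maps the spectral subspace $\{\sum_iE_i\le j\}$ into $\{\sum_iE_i\le j+1\}$. Therefore
\begin{equation}\label{exc}
\sum_i\|E_i\Phi_\theta\|^2\le q .
\end{equation}

\paragraph{A subspace of small dimension.}
Let $\|\theta\|_\infty\le\delta$. Round each $\theta_i$ toward zero to a multiple of $1/(16q)$. By~\eqref{lip}, this moves $\Phi_\theta$ by at most $1/8$.

For the rounded $\theta$, write each query as $O+(O_\theta-O)$ and expand the product. Let $d=\lfloor60q\delta\rfloor$. The first hypothesis on $b$ gives $d\le k/(3L)$. The terms with more than $d$ factors $O_\theta-O$ have total norm at most
\[
\sum_{j>d}\binom qj(2\delta)^j\le\sum_{j>d}\Big(\frac{2\mathrm e q\delta}{j}\Big)^j\le\sum_{j\ge1}11^{-j}=\frac1{10}.
\]
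Split each factor $O_\theta-O$ in the other terms into its $n$ blocks, and sum over the positions of these factors. The result is a sum of vectors, each determined by a list $(i_1,\theta_{i_1}),\dots,(i_j,\theta_{i_j})$ with $j\le d$. A rounded coordinate takes at most $d+1\le n$ values, so there are at most $(n^2+1)^d\le n^{3d}\le \mathrm e^k$ lists. Let $\mathcal L$ be the span of the corresponding vectors. Then
\begin{equation}\label{dim}
\dim\mathcal L\le \mathrm e^k,\qquad\mathrm{dist}(\Phi_\theta,\mathcal L)\le1/4\quad\text{whenever }\|\theta\|_\infty\le\delta .
\end{equation}

\paragraph{Recovering the shift.}
Let $\theta=B\zeta$ with $\zeta$ good, and let $Z_i$ be the $i$th column of $Z$. Since $V_\theta$ commutes with multiplication by $a(\omega)$, Lemma~\ref{lem:V}(c) gives the following identity of $\mathbb C^k$-valued functions:
\[
(a-Zy-Z\theta)\Phi_\theta=V_\theta^{-1}(a-Zy)\Psi_\theta+\sum_{i\notin T}Z_i\,D(\theta_i)\Phi_\theta .
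\]
Here $D(\theta_i)$ acts on coordinate $i$. The first term on the right has squared norm $\E[\|a-ZY\|^2\mid\zeta]$. For the second, use $D(\theta_i)=D(\theta_i)E_i$ and~\eqref{exc}. Its norm is at most
\[
\|Z_{T^c}\|\Big(\sum_i\|D(\theta_i)\Phi_\theta\|^2\Big)^{1/2}\le7\delta\sqrt q\,\|Z_{T^c}\|\le28\sqrt k .
\]

Now draw $\zeta$, and then draw $(y,\omega)$ from $|\Phi_{B\zeta}|^2$. We have shown that
\[
\E\big[\mathbf 1\{\zeta\text{ good}\}\,\|a-Zy-ZB\zeta\|^2\big]\le(\sqrt8+28)^2k\le1000k .
\]
We may assume that $ZB$ is invertible. Set $\widehat\zeta(y,\omega)=(ZB)^{-1}(a(\omega)-Zy)$ and $\rho=100/\sigma_k(ZB)$. By Markov's inequality,
\begin{equation}\label{succ}
\Pr\big(\zeta\text{ is good and }\|\widehat\zeta-\zeta\|\le\rho\sqrt k\big)\ge0.89 .
\end{equation}

\paragraph{Counting.}
Let $(\phi_j)$ be an orthonormal basis of $\mathcal L$, and let $\Phi'_\zeta$ be the projection of $\Phi_{B\zeta}$ onto $\mathcal L$. Pointwise, $|\Phi'_\zeta|^2\le\sum_j|\phi_j|^2$. Any ball of radius $\rho\sqrt k$ in $\R^k$ has standard Gaussian measure at most $(\rho\sqrt{\mathrm e})^k$. Integrating over $\zeta$ first, we obtain
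\[
\E_\zeta\int\mathbf 1\{\|\widehat\zeta-\zeta\|\le\rho\sqrt k\}\,|\Phi'_\zeta|^2\ \le\ (\rho\sqrt{\mathrm e})^k\dim\mathcal L\ \le\ (\mathrm e^{3/2}\rho)^k .
\]
By~\eqref{dim}, \eqref{succ} and the triangle inequality in $L^2$,
\[
\sqrt{0.89}\le(\mathrm e^{3/2}\rho)^{k/2}+1/4 .
\]
Thus $\mathrm e^{3/2}\rho\ge0.48$, so $\rho\ge0.1$ and $\sigma_k(ZB)\le1000$. \qed

\section{Proofs of the main theorems}

\subsection{Proof of Theorem~\ref{thm:unknown}}

If $\eta<p/n$, read all the data. Otherwise let $J=p\bar\sigma^2=\sum_i\ell_ie_i^2$.

\paragraph{First stage.}
Obtain $M$ from (F1) and set $u_i=M^{-1/2}x_i$. Then $\|u_i\|^2\le1.1\ell_i$, and $N=I-\sum_iu_iu_i^T$ has norm at most $0.1$.

Apply (F1) again to the rows $u_i\mathbf 1\{\|u_i\|^2\ge1/(10n)\}$, whose Gram matrix lies between $0.8I$ and $1.1I$. Let $T_0$ be the set of nonzero rows returned. Their weighted Gram matrix lies between $0.7I$ and $1.3I$, so each weight is at most $13n$. Hence $\sum_{i\in T_0}u_iu_i^T\succeq I/(20n)$.

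\paragraph{Second stage.}
Let $\beta_0$ be the unweighted least-squares fit on $T_0$. For each iterate $\beta_j$ write $\Delta_j=M^{1/2}(\beta_j-\bo)$. Then
\[
\Delta_0=\Big(\sum_{i\in T_0}u_iu_i^T\Big)^{-1}\sum_{i\in T_0}u_ie_i,\qquad\text{so}\qquad\|\Delta_0\|^2\le440n^3J .
\]
The residuals at $\beta_j$ are $r_i=Y_i-x_i^T\beta_j=e_i-u_i^T\Delta_j$. They satisfy
\[
\sum_iu_ir_i=-(I-N)\Delta_j,\qquad w_j:=\sum_i\|u_i\|^2r_i^2\le3(J+\|\Delta_j\|^2).
\]
Obtain an estimate $v_j$ of $w_j$ from (F2). If $v_j=0$, set $\beta_{j+1}=\beta_j$. Otherwise apply Lemma~\ref{lem:read} with $\pi$ uniform,
\[
t=10\sqrt{np/\eta},\qquad z_i=t\,u_ir_i/\sqrt{nv_j}.
\]
Its hypotheses hold when $v_j\ge w_j$, because $t\ge\sqrt n$. From its output $\widehat\mu$, form
\[
\beta_{j+1}=\beta_j+M^{-1/2}\sqrt{nv_j}\,\widehat\mu/t .
\]
Return $\bh=\beta_m$, where $m=\lceil CL\rceil$. Run all second-stage subroutines with $\delta=\exp(-C'L^2)$. The total number of queries is $\Ot(t)$.

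\paragraph{Analysis.}
Consider first an ideal process in which $w_j\le v_j\le2w_j$ always holds and $\widehat\mu$ is exactly Gaussian. In this process
\[
\Delta_{j+1}=N\Delta_j+\sqrt{\eta v_j/(400p)}\;g_j ,
\]
where $g_j$ is a fresh standard Gaussian vector. Hence $\E\Delta_m=N^m\Delta_0$, and
\begin{align*}
\E\|\Delta_{j+1}\|^2&\le0.025\,\E\|\Delta_j\|^2+0.015J,\\
\|\E\Delta_{j+1}\Delta_{j+1}^T\|&\le0.01\,\|\E\Delta_j\Delta_j^T\|+0.015\,(\eta/p)\big(J+\E\|\Delta_j\|^2\big).
\end{align*}
For $C$ large, the first recursion gives $\E\|\Delta_j\|^2\le J$ for all $j\ge m/2$. The second then gives $\|\E\Delta_m\Delta_m^T\|\le\eta\bar\sigma^2/10$. Also $\|\E\Delta_m\|\le\eta\bar\sigma/20$.

The actual process can be coupled to agree with such an ideal process except with probability $2m\delta$. The bounds in (F2) and Lemma~\ref{lem:read} that always hold give $\|\Delta_m\|\le n^{O(m)}\sqrt J$ on every run of the actual process. For $C'$ large it therefore satisfies
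\[
\|\E\Delta_m\Delta_m^T\|\le\eta\bar\sigma^2/5,\qquad\|\E\Delta_m\|\le\eta\bar\sigma/10 .
\]
Since $M^{-1}\preceq1.1\Gamma$, this proves~\eqref{alg}.

Under~\eqref{model} we have $\E e_i^2=1-\ell_i$, so $\E\bar\sigma^2\le1$. For $a\in\R^p$, expand $a^T(\bh-\beta)=a^T(\bo-\beta)+a^TM^{-1/2}\Delta_m$. In the cross term, condition on $Y$ and apply the Cauchy--Schwarz inequality. This gives
\[
\E\big(a^T(\bh-\beta)\big)^2\le\Big(1+\frac{1.1\,\eta}5+\frac{2\sqrt{1.1}\,\eta}{10}\Big)a^T\Gamma a\le(1+\eta)\,a^T\Gamma a ,
\]
which is the second claim. \qed

\subsection{Proof of Theorem~\ref{thm:known}}

If $n\le2p$, read all the responses. Otherwise choose a set $T_0$ of $2p$ rows whose Gram matrix $M_0$ has maximal determinant. Let $\beta_0$ be the least-squares fit on $T_0$, and put $r=Y-X\beta_0$.

Deleting a row multiplies a Gram determinant by one minus the leverage of that row. So for $i\notin T_0$, row $i$ has the smallest leverage within $T_0\cup\{i\}$, and this leverage is less than $1/2$. Equivalently, $x_i^TM_0^{-1}x_i<1$. It follows that every $r_i$ is a centered Gaussian variable with variance at most $2$.

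Let $S$ achieve $\K=\K_X(G)\le n$. Put $\alpha_i=\|G^{-1/2}S_i\|$ and $T=\{i:\alpha_i\ge1\}$. Then
\[
SY=\beta_0+\sum_{i\in T}S_ir_i+G^{1/2}\mu,\qquad\text{where}\quad\mu=\sum_{i\notin T}z_i,\quad z_i=G^{-1/2}S_ir_i .
\]
Read the responses in $T_0\cup T$, of which there are at most $2p+\K$. If every $\alpha_i$ outside $T$ vanishes, take $\widehat\mu=\mu=0$. Otherwise obtain $\widehat\mu$ from Lemma~\ref{lem:read}, with
\[
\pi_i\propto\alpha_i\mathbf 1\{i\notin T\},\qquad t=C(\K+1)\sqrt L,\qquad\delta=n^{-C}.
\]
Define $\bh$ by substituting $\widehat\mu$ for $\mu$ in the formula for $SY$.

Since $\|z_i\|/\pi_i\le\K|r_i|$, the hypotheses of the lemma fail with probability at most $n^{-C}$ when $C$ is large. So $\widehat\mu-\mu$ can be coupled to equal a $N(0,I/4)$ vector except with probability $2n^{-C}$. The fourth moments of $\|\mu\|$ and $\|\widehat\mu\|$ are bounded by a polynomial in $n$ of fixed degree. For $C$ large, the Cauchy--Schwarz inequality gives $\E(\widehat\mu-\mu)(\widehat\mu-\mu)^T\preceq I$.

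By~\eqref{GM}, the vector
\[
\bh-\bo=(S-X^\dagger)\epsilon+G^{1/2}(\widehat\mu-\mu)
\]
has second moment matrix at most $4G$. It depends only on $(I-H)\epsilon$ and the algorithm's randomness, so it is independent of the centered vector $\bo-\beta$. Hence $\E(\bh-\beta)(\bh-\beta)^T\preceq\Gamma+4G$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix a $q$-query algorithm that satisfies either hypothesis of the theorem. In both cases its mean-squared error is bounded uniformly in $\beta$.

\paragraph{Step 1: $q\ge p/2$.}
For a large ball $\mathcal B$, the function $f(\beta)=\Pr_\beta(\bh\in\mathcal B)$ satisfies $f(0)\ge1/2$ and tends to zero at infinity. Expanding each query~\eqref{query} into blocks shows that $f=\sum_{j=1}^mf_j$ for some finite $m$, where each $f_j$ depends on at most $2q$ of the numbers $x_i^T\beta$.

Suppose that $2q<p$. Then $f_j$ is invariant along some unit vector $v_j$. So $f$ is annihilated by the product over $j$ of the difference operators with steps $\rho^jv_j$. Evaluate this identity at $0$ and let $\rho\to\infty$. Every nonempty sum of steps tends to infinity, so $f(0)=0$, a contradiction.

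\paragraph{Step 2: an efficient estimator approximates OLS.}
Draw $\beta\sim N(0,\tau^2\Gamma)$, so that $Y\sim N(0,I+\tau^2H)$. With $\lambda=\tau^2/(1+\tau^2)$, the posterior law of $\beta$ is $N(\lambda\bo,\lambda\Gamma)$. Therefore
\[
\E(\bh-\beta)(\bh-\beta)^T=\lambda\Gamma+\E(\bh-\lambda\bo)(\bh-\lambda\bo)^T .
\]
The vector $(1-\lambda)\bo$ has second moment matrix $\Gamma/(1+\tau^2)$. Hence, as $\tau\to\infty$,
\[
G_\tau:=\E(\bh-\bo)(\bh-\bo)^T=\E(\bh-\beta)(\bh-\beta)^T-\Gamma+o(1).
\]
Let $G_\infty$ be a limit point of $G_\tau$. If the algorithm attains $G$, then $G_\infty\preceq G$. If instead $C_{PE}\le1+\eta$, then $\tr(X^TXG_\infty)\le\eta p$, and we define $G=G_\infty+\eta\Gamma$.

Put $A=G^{-1/2}X^\dagger$ and $\widehat a=G^{-1/2}\bh$. In both cases there are arbitrarily large $\tau$ for which
\begin{equation}\label{white}
\E(\widehat a-AY)(\widehat a-AY)^T\preceq2I .
\end{equation}

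\paragraph{Step 3: hiding a perturbation in the data.}
Let $P\in\R^{k\times p}$ have orthonormal rows, and let $B\in\R^{n\times k}$ satisfy $\|(I-H)B\|\le1$. We claim that an algorithm as in Lemma~\ref{lem:core} exists for $Z=PA$.

Indeed $BB^T\preceq2\|B\|^2H+2I$, so $(BB^T+I)/4\preceq I+\tau^2H$ for large $\tau$. We can thus write $Y=\xi+Y'/2$, where $Y'\sim N(0,BB^T+I)$ and $\xi$ is an independent Gaussian vector. By~\eqref{white}, $\E\|P(\widehat a-AY)\|^2\le2k$. Fix a value of $\xi$ for which the same bound holds conditionally. A query to $Y$ is then a query to $Y'$ of the form~\eqref{query}. The output $a=2P(\widehat a-A\xi)$ satisfies $\E\|a-PAY'\|^2\le8k$, which proves the claim.

\paragraph{Step 4: a singular value inequality.}
Fix $T\subseteq\{1,\dots,n\}$. Let $W\in\R^{n\times p}$ have zero rows on $T$, and let $w$ be its largest row norm. We show that for $3k-2\le p$,
\begin{equation}\label{sv}
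\sigma_{3k-2}(AW)\le1000\,\gamma_k,
\end{equation}
where
\[
\gamma_k=\sigma_k\big((I-H)W\big)+w\Big(\frac{720\,qL^{3/2}}k+\sqrt{\frac{qL}k}\,\sigma_k(A_{T^c})\Big).
\]

We may assume that the left side of~\eqref{sv} is positive. Let $\Pi_1$ be the projection that removes the top $k-1$ right singular vectors of $(I-H)W$. Let $\Pi_2$ remove the top $k-1$ left singular vectors of $A_{T^c}$. The matrix $AW-\Pi_2AW\Pi_1$ has rank at most $2k-2$, so
\[
\sigma_k(\Pi_2AW\Pi_1)\ge\sigma_{3k-2}(AW)>0 .
\]
Let the rows of $P$ and the columns of $F$ be the top $k$ left and right singular vectors of $\Pi_2AW\Pi_1$. They lie in the ranges of $\Pi_2$ and $\Pi_1$, respectively. Set
\[
Z=PA,\qquad B=WF/\gamma_k,\qquad b=w/\gamma_k .
\]
Then $\|(I-H)B\|\le1$ and $\|Z_{T^c}\|\le\sigma_k(A_{T^c})$. The definition of $\gamma_k$ ensures both conditions on $b$ in Lemma~\ref{lem:core}. By Step 3 the lemma applies, and it gives $\sigma_k(PAWF)\le1000\gamma_k$. This proves~\eqref{sv}.

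Now sum over $k$. We have $\tr(AW)\le\|AW\|_*\le3\sum_k\sigma_{3k-2}(AW)$. Also
\[
\sum_{k\le p}\frac1k\le2L,\qquad\sum_{k\le p}\frac{\sigma_k(A_{T^c})}{\sqrt k}\le\sqrt{2L}\,\|A_{T^c}\|_F .
\]
With $C_1=3000$ and an absolute constant $C_2$, it follows that
\begin{equation}\label{dual}
\tr(AW)\le C_1\|(I-H)W\|_*+K_T\,w,\qquad K_T=C_2\big(qL^{5/2}+L\sqrt q\,\|A_{T^c}\|_F\big).
\end{equation}

\paragraph{Step 5: extracting a sketch.}
Consider the following set of $p\times n$ matrices:
\[
\mathcal C=\Big\{N(I-H)+S'\;:\;\|N\|\le C_1,\ \ \sum_{i\notin T}\|S'_i\|\le K_T\Big\}.
\]
It is convex, and it is closed because it is the sum of a compact set and a closed set. If $W$ vanishes on $T$, then $\sup_{A'\in\mathcal C}\tr(A'W)$ equals the upper bound in~\eqref{dual}. For every other $W$ the supremum is infinite. So no hyperplane separates $A$ from $\mathcal C$, and
\[
A=N(I-H)+S'
\]
for some admissible $N$ and $S'$. The matrix $S=G^{1/2}S'=X^\dagger-G^{1/2}N(I-H)$ satisfies $SX=I$. By~\eqref{GM}, it also satisfies $SS^T\preceq\Gamma+C_1^2G$. Therefore, for every $T$,
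\begin{equation}\label{KT}
\K_X(C_1^2G)\le|T|+K_T .
\end{equation}

\paragraph{Step 6: choosing $T$.}
Start from $T=\emptyset$, for which $\|A_{T^c}\|_F^2=\tr(G^{-1}\Gamma)$. Given $T$, take $S'$ from Step 5. Form $T'$ by adding the indices of the $m=\lceil4C_2^2qL^2\rceil$ longest columns of $S'$ outside $T$, or all of them if fewer remain.

The columns of $S'$ outside $T'$ have length at most $K_T/m$ each and at most $K_T$ in total. Thus $\|S'_{T'^c}\|_F\le K_T/\sqrt m$. Using $\|N(I-H)\|_F\le C_1\sqrt p$ and $p\le2q$, we get
\[
\|A_{T'^c}\|_F\le C_1\sqrt p+\frac{K_T}{\sqrt m}\le\frac12\|A_{T^c}\|_F+C\sqrt q\,L^{3/2}.
\]
After $O(\log(2+\tr(G^{-1}\Gamma)))$ rounds we have $\|A_{T^c}\|_F=O(\sqrt q\,L^{3/2})$, and hence $K_T=O(qL^{5/2})$. Each round adds $O(qL^2)$ indices. By~\eqref{KT} and Step 1,
\[
p+\K_X(C_1^2G)\le C\,qL^2\log\big(n+\tr(G^{-1}\Gamma)\big).
\]
This proves both assertions. \qed

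\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:unif}]
The upper bound is~\eqref{rootlev}. For the lower bound, reparametrize so that $X^TX=I$, and put $\ell=\max_i\ell_i$. The matrix $G$ in the second part of Theorem~\ref{thm:lower} has $\tr(G^{-1}\Gamma)\le p/\eta\le n$. So $q\ge c(p+\K)/L^3$, where $\K=\K_X(G')$ for some $G'$ with $\tr G'\le C\eta p$.

Let $S$ achieve $\K$. Let $P$ project onto the eigenvectors of $G'$ with eigenvalue at most $\gamma=2C\eta$. Then
\[
\tr P\ge p/2,\qquad\|PS\|_F^2\le(1+\gamma)p,\qquad\|PS_i\|\le\sqrt\gamma\,\|G'^{-1/2}S_i\| .
\]
At most $\K$ columns have $\|G'^{-1/2}S_i\|\ge1$. Applying the Cauchy--Schwarz inequality to those columns, and the last bound to the others, gives
\[
\frac p2\le\tr(PSX)=\sum_i\langle PS_i,x_i\rangle\le\sqrt{(1+\gamma)p\,\K\ell}+\K\sqrt{\gamma\ell}.
\]
Since $\ell=O(p/n)$, we conclude that $\K=\Omega(\min\{n/(1+\eta),\sqrt{np/\eta}\})$. For $p/n\le\eta\le n/p$ this is $\Omega(\sqrt{np/\eta})$. For larger $\eta$ the term $p$ dominates.
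\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:quad}]
By Theorem~\ref{thm:lower}, $p+\K=\Ot(q)$, where $\K=\K_X(CG)$. Run the algorithm of Theorem~\ref{thm:known} for $CG$, but let $\widehat\mu$ be the average of $\lceil2\K^2\rceil$ independent classical samples $z_i/\pi_i$ with $i\sim\pi$. Since $\|z_i\|/\pi_i\le\K|r_i|$ and $\E r_i^2\le2$, we have $\E\|\widehat\mu-\mu\|^2\le1$. The last paragraph of that proof shows that the resulting estimator attains $4CG$. It reads $O(p+\K^2)=\Ot(q^2)$ responses.
\end{proof}

\end{document}
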